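# Reclaimer scheduling in a stockyard that is more than three quarters full

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stockpiles have to be placed on two pads of length $L$ and then reclaimed in a prescribed order by a single reclaimer. Angelelli, Kalinowski, Kapoor and Savelsbergh solved this problem in linear time when the stockpiles occupy at most three quarters of the pad space. We ask what happens in a fuller yard. We show that the problem is NP-hard under every larger bound on the occupied fraction, even for instances known to be feasible. If a total length $F$ is left free, where $0<F<L$, then the worst-case distance that an optimal schedule travels without reclaiming is $L^2/(2F)$, up to an additive $4L$. For at most $n$ stockpiles whose lengths are within a fixed factor $\rho>1$ of each other, the worst case lies between $\Omega(L\log n/\log\log n)$ and $O(L\log n)$. With a second reclaimer, this unbounded growth of the lost time disappears.

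**Keywords:** reclaimer scheduling, stockpile positioning, worst-case analysis, complexity

## 1 Introduction

At a coal export terminal, cargoes wait for their vessels in stockpiles on long pads. A reclaimer runs on a rail between two pads and removes the stockpiles one after the other. Pad space and reclaimer time are both limited, and they compete: the less space is left free, the less freedom there is to put consecutive stockpiles close together.

Angelelli et al. (2016) introduced a model in which this competition can be studied. In one of its variants the reclaim order is prescribed, and the planner chooses the stockpile positions and the route of a single reclaimer. They solve this variant in linear time if the stockpiles have total length at most $3L/2$, where $L$ is the length of each pad. Their solution travels at most one pad length without reclaiming. The bound $3L/2$ is introduced to guarantee that the stockpiles fit. Suppose that the yard is fuller, but that we know the stockpiles fit. How hard is it to place them well, and how much travel can the lack of space force?

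We find that three quarters is the exact threshold for NP-hardness, although it remains easy to decide feasibility well beyond that point. We also determine the worst-case travel up to $4L$. It is inversely proportional to the free space. A second reclaimer removes almost all of the lost time, even though the two reclaimers never reclaim simultaneously.

The worst instances mix very long and very short stockpiles, and one might expect a bounded number of trips along the pads to suffice for stockpiles of similar length. This is false, even with only two lengths that are arbitrarily close to each other. For similar lengths we prove that the worst-case travel grows logarithmically in the number of stockpiles, up to a factor $\log\log n$ that we have not been able to remove.

Section 2 explains where the difficulty comes from, Section 3 reviews related work, and Section 4 states the model. Stockpiles of arbitrary length are treated in Section 5, and stockpiles of similar length in Section 6. Section 7 lists open questions.

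## 2 Background

We recall a few features of cargo assembly terminals from the description by Angelelli et al. (2016). A stockpile is built for a particular vessel and is seldom moved afterwards. It fills the width of its pad, so it can be represented by a segment. The cargoes of a vessel are loaded in a fixed sequence to keep the vessel balanced. The positions of the stockpiles therefore largely determine the later movements of the reclaimer.

With enough room, the first half of the sequence goes on one pad and is reclaimed on the way out, and the second half goes on the other pad and is reclaimed on the way back. In a crowded yard, no such division of the sequence need fit. There may be only one way to share the stockpiles between the pads, and it may change pads many times along the sequence. The planner can still choose the order of the stockpiles on each pad. Our worst-case results measure how much this remaining freedom is worth.

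## 3 Literature Review

Angelelli et al. (2016) study one and two reclaimers, with and without positioning decisions and precedence constraints. For the single reclaimer variant considered here, they give the algorithm mentioned above and observe that feasibility is NP-hard to decide when the pads are completely full. They also show that the variant with two reclaimers is NP-hard. We know of no results for a single reclaimer between three quarters and full occupancy.

Kalinowski et al. (2017) give a hardness proof, approximation algorithms and exact algorithms for reclaimers serving a stock pad. Wang et al. (2018) give an approximation scheme for a model in which reclaimers may work on a stockpile simultaneously, and constant-factor algorithms when they may not. The effect of high occupancy on retrieval has been studied for grid storage by Geft et al. (2025), where the concern is to avoid relocating loads.

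Some of our arguments order the stockpiles so that the two pads fill at about the same rate. Ordering signed numbers to keep their partial sums small is the subject of the stock size problem (Kellerer et al. 1998). Here the ordering must also keep consecutive stockpiles close together.

The work closest to Section 6 comes from automata theory. Chistikov and Vyalyi (2020) erase a well-formed word of $n$ brackets, each step removing an opening bracket and a closing bracket to its right. They minimize the *maximum* number of pieces into which the word is broken during the process, and prove that the worst case is $O(\log n)$ and $\Omega(\sqrt{\log n/\log\log n})$. If the two pads are read as the two kinds of bracket, then travel corresponds to the *sum* of the numbers of pieces over all steps, with no condition on the order within a pair. Their lower bound therefore does not transfer, but we share two ideas with them. Lemma 4 is a weighted counterpart of their bisection bound. Lemma 5 uses, as they do, that a long block of one kind must be balanced by thinly spread symbols of the other kind.

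## 4 Problem Description

We use the model of Angelelli et al. (2016, Sections 4 and 6.2).

- There are two pads, each represented by $[0,L]$.
- Stockpile $j\in\{1,\dots,n\}$ has length $p_j>0$ and must be given a segment $[l_j,r_j]$ of that length on one of the pads. Segments on the same pad have disjoint interiors.
- The stockpiles are reclaimed in the order $1,\dots,n$. Each is reclaimed in one pass at speed $1$, in either direction.
- The reclaimer starts and ends at $0$, and travels at speed $s\geqslant1$ when it is not reclaiming.

There is a single reclaimer except in Section 5.2.2. We allow rational lengths, which can be made integral by scaling. Write
$$P^t=\sum_{j\leqslant t}p_j,\qquad P=P^n,\qquad \overline P^t=P-P^t,\qquad F=2L-P.$$
We call $F$ the *free space*. The largest and smallest lengths are $p_{\max}$ and $p_{\min}$, and $\rho=p_{\max}/p_{\min}$.

A solution specifies the pad, the segment and the reclaim direction of every stockpile. The reclaimer makes $n+1$ direct *moves*: to the first stockpile, between consecutive stockpiles, and back to $0$. Their total length $D$ is the *empty travel*, and $T=P+D$ is the total distance covered. The makespan is $P+D/s$, so for every $s$ the objective is to minimize $D$. The minimum is denoted by $D^*$.

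Angelelli et al. (2016, Section 6.2.1) prove that
$$D^*\geqslant\min_{0\leqslant t\leqslant n}\lvert P^t-\overline P^t\rvert, \tag{1}$$
and that for $P\leqslant3L/2$ a solution attaining this bound can be found in time $O(n)$. The right-hand side is at most $p_{\max}$.

### 4.1 Pad assignments

An *assignment* chooses a pad for every stockpile. The *load* of a pad is the total length assigned to it. An assignment is *feasible* if both loads are at most $L$, and an instance is feasible if it has such an assignment. An *interval* is a set of stockpiles that are consecutive in the reclaim order. A *run* is a maximal interval assigned to one pad, and its length is the total length of its stockpiles.

If $p_{\max}\leqslant F$, then the minimizer $t$ in (1) satisfies $\max\{P^t,\overline P^t\}\leqslant(P+p_{\max})/2\leqslant L$. The out-and-back solution of Section 2 then fits and attains (1). Hence
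$$p_{\max}\leqslant F\quad\Longrightarrow\quad D^*\leqslant p_{\max}. \tag{2}$$

For $F>0$, feasibility depends only on the stockpiles longer than $F$. Indeed, while a stockpile of length $p\leqslant F$ is unassigned, at least $F+p\geqslant2p$ is unoccupied, so one pad has room for it. Fewer than $2L/F$ stockpiles are longer than $F$. Feasibility can therefore be decided in linear time whenever $F/L$ is bounded below by a positive constant.

The next lemma allows us to force an assignment.

**Lemma 1.** *Let $L=m$ be an integer, and let exactly $m$ stockpiles have length $1$. Suppose that the other lengths are not integers, that their sum is at most $m$, and that their integer parts add up to $m-1$. Then the instance is feasible, and in every feasible assignment the unit stockpiles fill one pad.*

*Proof.* Putting the unit stockpiles on one pad and the rest on the other is feasible. The integer parts of all lengths add up to $2m-1$, so in any feasible assignment they add up to at least $m$ on one pad. That pad has no room for a fractional part, and so it holds precisely the $m$ unit stockpiles. ∎

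## 5 Reclaimer Scheduling With Arbitrary Stockpile Lengths

### 5.1 Complexity

We first refine the counting argument by which Angelelli et al. prove (1). Given a solution, let $z$ be the rightmost point visited, and fix a moment at which the reclaimer is at $z$. No stockpile is partly reclaimed at that moment. Call the completed stockpiles $1,\dots,t$ *outbound* and the others *inbound*.

Let $O_k$ be the set of points of $[0,z]$ covered by exactly $k$ outbound stockpiles, and define $I_k$ in the same way for inbound stockpiles. We ignore the finitely many stockpile endpoints and write $\ell(X)$ for the total length of a set $X$. Since there are only two pads, $I_2\subseteq O_0$.

**Lemma 2.** *Every solution satisfies*
$$T/2\geqslant P^t+\ell(O_0)+\ell(I_2)\qquad\text{and}\qquad T/2\geqslant\overline P^t.$$

*Proof.* Each point of $(0,z)$ is passed an odd number of times before the chosen moment, and an odd number of times after it. The first number is at least $3$ on $O_2$, and the second is at least $3$ on $I_2$. Hence $T/2\geqslant z+\ell(O_2)+\ell(I_2)$. Now use
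$$P^t=z+\ell(O_2)-\ell(O_0),\qquad \overline P^t=z+\ell(I_2)-\ell(I_0).\qquad∎$$

Our reduction has three stockpiles of length about $L/2$. Two of them must share a pad, leaving a small gap. All remaining stockpiles fit easily on the other pad, but the target distance can be met only if this gap is filled exactly.

**Theorem 1.** *For every fixed $\varepsilon>0$, finding an optimal solution for a single reclaimer is NP-hard on feasible instances with $P\leqslant(3/2+\varepsilon)L$.*

*Proof.* Take an instance of Partition, consisting of positive integers $a_1,\dots,a_m$ with sum $2B$. The question is whether some of them add up to $B$. Put
$$d=(2m+1)B,\qquad q=2d+2B,\qquad g=q+d,$$
$$H=g\max\{8,\lceil2/\varepsilon\rceil\},\qquad L=2H+g.$$
The stockpile lengths, in reclaim order, are
$$H,\ \ H+2g,\ \ q,\ \ q,\ \ \underbrace{2B,\ a_1,\ 4B,\ a_2,\ 4B,\ \dots,\ 4B,\ a_m,\ 2B}_{\text{middle part}},\ \ H.$$
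The middle part consists of the $m$ *items* $a_i$ and $m+1$ *separators*, and has total length $2d$. Thus
$$P=3H+4g=3L/2+5g/2\leqslant(3/2+\varepsilon)L.$$
The instance is feasible, since stockpiles $1$ and $n$ fit on one pad and all others fit on the second pad. Let
$$T_0=2(P^3+2d)=4H+6g+2d,$$
and note that $T_0<4H+8g\leqslant5H$. We show that $T\leqslant T_0$ is achievable exactly when the items can be split into two sets of sum $B$.

Suppose that such a split exists. Place and reclaim the stockpiles as follows.

| Stockpile | Pad | Segment | Direction |
|---|---|---|---|
| $1$ | 1 | $[0,H]$ | right |
| $2$ | 2 | $[H-2g,2H]$ | right |
| $3$ | 2 | $[2H+d,L]$ | right |
| $4$ | 1 | $[2H+d,L]$ | left |
| middle part | both | $[2H,2H+d]$ | left |
| $n$ | 1 | $[H,2H]$ | left |

In the middle part, the separators alternate between the pads and the items are divided according to the split. Each pad receives length $2mB+B=d$ and is filled from right to left in reclaim order.

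Whenever the reclaimer changes pads within the middle part, it leaves the pad of the most recent separator. The separators reclaimed so far give that pad a lead of $2B$, and the items alter the lead by at most $B$. Every such move therefore goes to the right. In the middle part the reclaimer thus travels $2d$ to the left and ends at distance $d$ to the left of where it started, so these moves have total length $d$. The other nonzero moves have lengths $2g$, $d$ and $H$. Hence $T=P+2g+2d+H=T_0$.

Conversely, consider a solution with $T\leqslant T_0$. Stockpile $2$ cannot share a pad with stockpile $1$ or $n$. So these two are on the same pad, say pad 1, and $z\geqslant2H$. If $t\leqslant1$ then $\overline P^t\geqslant2H+4g>T_0/2$. If $t\geqslant4$ then $P^t\geqslant P^3+q>T_0/2$. By Lemma 2, $t\in\{2,3\}$.

Stockpile $n$ lies to the right of stockpile $1$. Otherwise the reclaimer would cover at least $H$ before starting stockpile $1$, at least $2H$ while reclaiming stockpiles $1$ and $2$, and at least $2H$ when returning from $z$. This contradicts $T<5H$. Hence $l_n\geqslant H$.

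No inbound stockpile extends to the left of $l_n$. Otherwise the reclaimer would visit $0,z,l_n,r_n,0$ in this order, giving $T\geqslant6H$. All inbound stockpiles therefore lie in $W=[l_n,z]\subseteq[H,L]$, and
$$\ell(O_0)\ \geqslant\ \ell(I_2)\ =\ \overline P^t-\ell(W)+\ell(I_0\cap W)\ \geqslant\ \overline P^t-(H+g). \tag{3}$$

**Case 1.** $t=2$. The right-hand side of (3) equals $g$. Lemma 2 gives $T/2\geqslant P^2+2g=2H+4g>T_0/2$, a contradiction.

**Case 2.** $t=3$. The right-hand side of (3) equals $d$, while Lemma 2 gives $\ell(O_0)+\ell(I_2)\leqslant2d$. So equality holds throughout (3), which means that
$$W=[H,L],\qquad \ell(I_0\cap W)=0,\qquad \ell(O_0\setminus I_2)=0.$$
Every point of $W$ is then covered either by two inbound stockpiles, or by one inbound and one outbound stockpile. In particular, pad 1 has no gap in $W$. Stockpiles $1$ and $n$ occupy $[0,2H]$, so some of the stockpiles $3,\dots,n-1$ have total length exactly $g$. Now $g$ is an odd multiple of $B$, whereas $q$ and the separator lengths are multiples of $2B$. The items on pad 1 therefore add up to an odd multiple of $B$, which can only be $B$. ∎

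### 5.2 Worst-case travel

#### 5.2.1 Single reclaimer

Free space can be used to eliminate the short runs on one of the pads.

**Lemma 3.** *Let $F>0$. Any feasible assignment can be turned, in polynomial time, into a feasible assignment that has at most two runs, or in which all runs on one of the pads are longer than $F$.*

*Proof.* Suppose that there are at least three runs, including one of length $x\leqslant F$ on pad 1 and one of length $y\leqslant F$ on pad 2. Let $f_1$ and $f_2$ be the unoccupied lengths of the pads, so that $f_1+f_2=F$.

If $x\leqslant f_2$, transfer the first run to pad 2. Failing that, if $y\leqslant f_1$, transfer the second run to pad 1. Otherwise exchange the two runs. The exchange is feasible because $y-x<F-f_2=f_1$ and $x-y<F-f_1=f_2$.

Only whole runs are transferred, so no new boundary between runs is created. Some transferred run is adjacent to a run that stays, and these two merge. The number of runs therefore decreases, and the process stops after fewer than $n$ steps. ∎

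For an assignment with $r\geqslant2$ runs, let $h_i$ be the load of pad 1 minus the load of pad 2, counting only the first $i$ runs. To *append* a stockpile or a gap to a pad is to put it immediately to the right of the part already used, starting from $0$.

> **Algorithm 1: Median positioning**
>
> 1. Choose $k\in\{1,\dots,r-1\}$ such that $h_k$ is a median of $h_1,\dots,h_{r-1}$.
> 2. Append the stockpiles of runs $k+1,\dots,r$ to their pads, in reclaim order.
> 3. Append a gap of length $\lvert h_r\rvert$ to the pad with the smaller total load.
> 4. Append the stockpiles of runs $1,\dots,k$ to their pads, in reclaim order.
> 5. Reclaim every stockpile from left to right.

On both pads the used length equals the larger load, so the placement is feasible.

**Theorem 2.** *Let $0<F<L$. Every feasible instance with pad length $L$ and free space $F$ satisfies*
$$D^*\leqslant\frac{L^2}{2F}+4L.$$
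*Given a feasible assignment, a solution within this bound can be found in polynomial time. For all such $L$ and $F$, some feasible instance satisfies*
$$D^*\geqslant\frac{L^2}{2F}-4L.$$

*Proof.* For the upper bound, apply Lemma 3. If there are at most two runs, place each without gaps in reclaim order. There are then at most three nonzero moves, and $D\leqslant3L$. Otherwise we may assume that all runs on pad 2 are longer than $F$, and we apply Algorithm 1.

There is no empty travel inside a run. For $i\neq k$, the move from run $i$ to run $i+1$ has length $\lvert h_i-h_k\rvert$, since this is the difference between the used lengths of the pads just after run $i$ is appended. The three remaining moves have length at most $L$ each. A median minimizes the sum of distances, so for every real number $c$,
$$D\leqslant3L+\sum_{i=1}^{r-1}\lvert h_i-c\rvert. \tag{4}$$

Consider the closed walk $0=h_0,h_1,\dots,h_r,0$ on the real line. Let its range be $[c-w/2,\,c+w/2]$, and regard each downward step as a segment $J$. These segments cover the range, and their total length is the larger load, which is at most $L$. Covering the range once contributes $w^2/4$ to the sum below. The remaining length, at most $L-w$, lies within distance $w/2$ of $c$. Hence
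$$\sum_J\int_J\lvert x-c\rvert\,dx\leqslant\frac{w^2}{4}+(L-w)\frac w2=\frac{L^2-(L-w)^2}{4}\leqslant\frac{L^2}{4}.$$

If run $i$ is on pad 2, then $J=[h_i,h_{i-1}]$ is a downward step of length $y>F$. With $\mu$ the midpoint of $J$,
$$\lvert h_{i-1}-c\rvert+\lvert h_i-c\rvert\leqslant y+2\lvert\mu-c\rvert\leqslant y+\frac2F\int_J\lvert x-c\rvert\,dx.$$
The runs alternate between the pads, so every term of the sum in (4) appears on the left for some run on pad 2. That sum is therefore at most $L+L^2/(2F)$, which proves the upper bound.

For the lower bound, let $m=\lceil L/F\rceil-1$ and rescale so that $L=m$. Then $F<1$ and $L/F\leqslant m+1$. With $\tau=(1-F)/(m+2)$, take the lengths
$$m-1+\tau,\ \ \tau,\ 1,\ \tau,\ 1,\ \dots,\ \tau,\ 1,\ \tau,$$
where $1$ occurs $m$ times. Their sum is $2m-F$.

By Lemma 1, the unit stockpiles fill one pad. On the other pad, the first stockpile confines the remaining ones to $[0,1]\cup[m-1,m]$. For $0\leqslant i\leqslant m-3$, the moves to and from the unit stockpile in $[i+1,i+2]$ thus have length at least $\min\{i,m-3-i\}$ each. For $m\geqslant3$ we obtain
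$$D^*\geqslant2\left\lfloor\frac{(m-3)^2}{4}\right\rfloor\geqslant\frac{m(m+1)}2-4m\geqslant\frac{L^2}{2F}-4L.$$
For $m<3$ the claimed bound is negative. ∎

#### 5.2.2 Two reclaimers

Now let reclaimer $R_0$ start and end at $0$, and let reclaimer $R_1$ start and end at $L$. As in Angelelli et al. (2016), they may be at the same point but may not pass each other. Stockpile $j+1$ still cannot be started before stockpile $j$ is finished, so the makespan is at least $P$.

**Theorem 3.** *With two reclaimers, every feasible instance has a schedule with makespan at most $P+(p_{\max}+F)/s$.*

*Proof.* Take any feasible assignment. Fill pad 1 from $0$ to the right and pad 2 from $L$ to the left, both in reclaim order, and reclaim in these directions. Let $\alpha$ and $\beta$ be the points up to which pads 1 and 2 have been cleared. Then $\alpha$ increases from $0$ and $\beta$ decreases from $L$. As long as $\alpha\leqslant\beta$, reclaimer $R_0$ serves pad 1, reclaimer $R_1$ serves pad 2, and no time is lost.

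At most one stockpile takes us from $\alpha\leqslant\beta$ to $\alpha>\beta$. By symmetry, suppose it is on pad 1. While $R_0$ reclaims it, $R_1$ travels ahead to its right end. Then $R_0$ travels back to $\beta$, which takes time at most $p_{\max}/s$. From then on $R_0$ serves pad 2 and $R_1$ serves pad 1, again without loss of time.

At the end, $R_0$ is at $\min\{\alpha,\beta\}\leqslant\beta\leqslant F$, and $R_1$ is at $\max\{\alpha,\beta\}\geqslant\alpha\geqslant L-F$. Both can return within time $F/s$. ∎

This makespan is at most $3L$. For fixed $s$ and $F/L\to0$, the second reclaimer therefore shortens the optimal schedule by a factor of order $L/F$ on the worst-case instances of Theorem 2.

## 6 Reclaimer Scheduling With Similar Stockpile Lengths

We return to a single reclaimer and bound the empty travel in terms of $\rho=p_{\max}/p_{\min}$.

### 6.1 Upper bound

We append the stockpiles in an order that keeps the pads level and, at every stage, separates only a few consecutive stockpiles.

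**Lemma 4.** *Suppose that $c_1,\dots,c_n$, $e$ and $e+c_1+\dots+c_n$ all lie in $[-p,p]$. Then the indices $1,\dots,n$ can be listed so that, at every stage,*

1. *the sum of $e$ and the numbers $c_j$ listed so far lies in $[-p,p]$, and*
2. *the unlisted indices form at most $1+\lceil\log_2n\rceil$ intervals.*

*Proof.* We use induction on $n$, the case $n=1$ being clear. Changing all signs if necessary, assume that $e\geqslant0$. Write $c(J)=\sum_{j\in J}c_j$.

Divide the indices into a left and a right part, each nonempty and of size at most $\lceil n/2\rceil$. The two parts have total sum at most $p-e$, and $p-e\geqslant0$, so one of them has sum at most $p-e$. By symmetry, suppose it is the left part.

Let $J$ be the shortest nonempty initial interval with $e+c(J)\leqslant p$. Then $\lvert J\rvert\leqslant\lceil n/2\rceil$. Before the last term of $J$ is added, the running sum either equals $e$ or exceeds $p$. It is nonnegative in both cases, so $e+c(J)\geqslant-p$.

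By induction, list $J$ with initial value $e$, and then list the remaining interval with initial value $e+c(J)$. Property 1 holds throughout. While $J$ is being listed, the number of unlisted intervals is at most $2+\lceil\log_2\lceil n/2\rceil\rceil=1+\lceil\log_2n\rceil$. Afterwards property 2 holds by induction. ∎

**Theorem 4.** *Every feasible instance satisfies*
$$D^*\leqslant\bigl(4\rho+2\lceil\log_2n\rceil+4\bigr)L.$$
*If $0<F<L$, then also $D^*=O\bigl((\rho+\log(L/F))L\bigr)$.*

*Proof.* Let $p=p_{\max}$ and take a feasible assignment. While one load exceeds the other by more than $p$, transfer a stockpile from the fuller pad to the other one. This preserves feasibility and lowers the signed difference by at most $2p$. We therefore reach an assignment whose loads differ by at most $p$.

Apply Lemma 4 with $e=0$, taking $c_j=p_j$ on pad 1 and $c_j=-p_j$ on pad 2. Append the stockpiles to their pads in the listed order, and reclaim each from left to right.

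Let $y_j$ be the total length of the stockpiles listed before $j$. Just before $j$ is appended, the used lengths of the pads add up to $y_j$ and differ by at most $p$. Thus $\lvert l_j-y_j/2\rvert\leqslant p/2$, and
$$\lvert l_{j+1}-r_j\rvert\leqslant2p+\tfrac12\lvert y_{j+1}-y_j\rvert.$$

For each $y\in[0,P]$, the set $\{j:y_j>y\}$ consists of at most $1+\lceil\log_2n\rceil$ intervals. It therefore separates at most $2(1+\lceil\log_2n\rceil)$ pairs $\{j,j+1\}$. Integrating over $y$ gives
$$\sum_{j<n}\lvert y_{j+1}-y_j\rvert\leqslant4L\,(1+\lceil\log_2n\rceil).$$
The first and last moves contribute at most $2L$, and $2np\leqslant2\rho P\leqslant4\rho L$. This proves the first bound.

The second bound follows from (2) if $p\leqslant F$. Otherwise it follows from the first, because $n\leqslant2\rho L/p<2\rho L/F$. ∎

### 6.2 Lower bounds

The linear dependence on $\rho$ in Theorem 4 cannot be avoided.

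**Example 1.** For integers $w\geqslant4$ and $k\geqslant1$, let $L=2(kw+1)$ and $\eta=1/(2L)$. Take $k$ stockpiles of length $w+\eta$, followed by $kw+1$ copies of the triple $1,\,1+\eta,\,1$. By Lemma 1, the unit stockpiles fill one pad.

Each stockpile of length $w+\eta$ lies opposite at least $w-1$ entire unit stockpiles. Numbering these $i=0,\dots,w-2$ from the left, the $i$th is at distance at least $\min\{i,w-2-i\}$ from the middle stockpile of its triple. Hence $D^*\geqslant k\lfloor(w-2)^2/4\rfloor=\Omega(\rho L)$.

We now show that $D^*/L$ is unbounded even if $\rho$ is arbitrarily close to $1$. The instance has *short* stockpiles of length $1$ and *long* stockpiles of length $1+\eta$, arranged in levels. At each level, the long stockpiles come in blocks and the short ones are spread evenly through the sequence. Following the sequence closely on the pad of the short stockpiles will force the blocks of every level to be stretched out along the other pad.

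Fix an integer $K\geqslant1$, and let $R=2(K+2)^2$ and $N=(2R)^K$. The sequence is built in rounds $i=1,\dots,N$. In round $i$, do the following for $k=0,1,\dots,K$ in turn.

- If $2^k$ divides $i$, add one short stockpile of level $k$.
- If $(2R)^k$ divides $i$, add a *block* of $R^k$ long stockpiles of level $k$.

After the last round, add one more short stockpile, which has no level. Level $k$ contains $N/2^k$ stockpiles of each length. In total there are $m$ short and $m-1$ long stockpiles, where
$$m=1+\sum_{k=0}^KN/2^k\leqslant2N.$$
Let $L=m$ and $0<\eta\leqslant1/(2m)$. By Lemma 1, the instance is feasible and the short stockpiles fill one pad in every solution.

For a set $U$ of stockpiles, let $\alpha_k(U)$ and $\beta_k(U)$ be the numbers of its short and long stockpiles of level $k$. Every interval $J$ satisfies
$$\alpha_k(J)-\beta_k(J)\leqslant R^k,\qquad \alpha_k(J)\leqslant1+2^{-k}\alpha_0(J). \tag{5}$$
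The first inequality holds because level $k$, read on its own, alternates between $R^k$ short and $R^k$ long stockpiles. The second is trivial for $k=0$. For $k\geqslant1$, it holds because $2^k$ short stockpiles of level $0$ lie between any two successive short stockpiles of level $k$.

Now fix a solution. Let $x_j$ be the rank of stockpile $j$ on its pad, counted from the left. For $y=0,\dots,m$, let $S_y=\{j:x_j\leqslant y\}$. We say that $S_y$ *cuts* a set if it contains some but not all of its elements. Let $b(y)$ be the number of pairs $\{j,j+1\}$ cut by $S_y$.

Each pad holds at least $m-1$ stockpiles, all of length at least $1$, so stockpile $j$ lies within $[x_j-1,x_j+1]$. Consequently
$$D\geqslant\sum_{j<n}\bigl(\lvert x_{j+1}-x_j\rvert-2\bigr)\geqslant\sum_{y=0}^mb(y)-4m. \tag{6}$$

**Lemma 5.** *Let $1\leqslant k\leqslant K$, and let $0\leqslant y<z\leqslant m$ satisfy $b(y)\leqslant K$ and $b(z)\leqslant K$. If $S_z\setminus S_y$ contains $a\geqslant1$ blocks of level $k$, then $z-y\geqslant a(2R)^k/4$.*

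*Proof.* Let $U=S_z\setminus S_y$. A pair cut by $U$ is cut by $S_y$ or by $S_z$. So $U$ cuts at most $2K$ pairs and consists of at most $K+1$ intervals.

The set $U$ contains exactly $z-y$ short stockpiles and at most $z-y$ long ones. Allowing for the stockpile without a level, we get
$$aR^k\leqslant\beta_k(U)\leqslant1+\sum_{i<k}\bigl(\alpha_i(U)-\beta_i(U)\bigr)+\sum_{i=k}^K\alpha_i(U).$$
Apply (5) to each interval of $U$, and use $\sum_{i<k}R^i\leqslant2R^{k-1}$ and $\alpha_0(U)\leqslant z-y$. This yields
$$aR^k\leqslant1+(K+1)(2R^{k-1}+K)+2^{1-k}(z-y).$$
The first two terms on the right add up to at most $(K+2)^2R^{k-1}=R^k/2$. Hence $2^{1-k}(z-y)\geqslant aR^k/2$. ∎

**Theorem 5.** *The instance above satisfies $D^*\geqslant(K/32-4)L$. Consequently, there are feasible instances with arbitrarily many stockpiles, and only two lengths whose ratio is arbitrarily close to $1$, for which*
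$$D^*=\Omega\left(\frac{L\log n}{\log\log n}\right)\qquad\text{and}\qquad L/F=\Theta(n).$$

*Proof.* Fix $k\in\{1,\dots,K\}$. Call $y$ *$k$-quiet* if $b(y)\leqslant K$ and $S_y$ cuts no block of level $k$. The values $0$ and $m$ are $k$-quiet. Every block of level $k$ is therefore contained in $S_z\setminus S_y$ for exactly one pair $y<z$ of successive $k$-quiet values.

If this set contains $a\geqslant1$ such blocks, then by Lemma 5 the number of values strictly between $y$ and $z$ is at least
$$a(2R)^k/4-1\geqslant a(2R)^k/8.$$
There are $N/(2R)^k$ blocks of level $k$. So at least $N/8$ values are not $k$-quiet, and this holds for each $k$.

**Case 1.** At least $N/16$ values $y$ have $b(y)>K$. Then $\sum_yb(y)\geqslant KN/16$.

**Case 2.** Fewer than $N/16$ values $y$ have $b(y)>K$. Then, for each $k\in\{1,\dots,K\}$, at least $N/16$ of the sets $S_y$ cut a block of level $k$. The blocks are pairwise disjoint intervals, so each cut block contributes a different pair to $b(y)$. Again $\sum_yb(y)\geqslant KN/16$.

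Since $L=m\leqslant2N$, the first claim follows from (6). For the second, note that $N\leqslant n\leqslant4N$ and $N=(2K+4)^{2K}$, so $K=\Theta(\log n/\log\log n)$. Finally, $F=1-(m-1)\eta$ lies between $1/2$ and $1$, and $\eta$ may be arbitrarily small. ∎

Consider all feasible instances with at most $n$ stockpiles and length ratio at most $\rho$, where $n$ is large and $1<\rho\leqslant n$. By Example 1 and Theorems 4 and 5, the worst-case value of $D^*/L$ is
$$\Omega\left(\rho+\frac{\log n}{\log\log n}\right)\qquad\text{and}\qquad O(\rho+\log n).$$
These bounds agree when $\rho\geqslant\log n$.

**Remark 1.** In Theorem 5, $F/p_{\max}\to1$ as $\eta\to0$. The condition in (2) is therefore sharp. Free space of at least $p_{\max}$ keeps the empty travel within one stockpile length. For any fixed $\delta>0$, free space of at least $(1-\delta)p_{\max}$ does not keep it within any fixed number of pad lengths.

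## 7 Final Remarks

For a single reclaimer and a prescribed order, we have located the occupancy at which stockpile positioning becomes NP-hard, and bounded the travel that a crowded yard can force. The following questions remain open.

1. For bounded $\rho$, Theorems 4 and 5 differ by a factor $\log\log n$. What is the true order of the worst case?
2. Theorem 1 uses a reduction from Partition. Is the problem strongly NP-hard under some fixed bound on the occupied fraction below $1$?
3. Given a feasible assignment, can the optimal makespan be approximated in polynomial time within a constant factor that does not depend on $L/F$?

Our lower bounds on travel use instances in which one pad is filled exactly, and they make no claim about typical stockyards. It would be of interest to know how much travel a high occupancy causes for random stockpile lengths, and in a yard where new stockpiles are stacked in the space that reclaiming frees.

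## References

Angelelli, E., Kalinowski, T., Kapoor, R., and Savelsbergh, M. W. P. (2016). A reclaimer scheduling problem arising in coal stockyard management. *Journal of Scheduling* 19. doi:10.1007/s10951-015-0436-y. arXiv:1402.4178.

Chistikov, D., and Vyalyi, M. (2020). Re-pairing brackets. In *Proceedings of LICS 2020*. arXiv:1904.08402.

Geft, T., Bekris, K., and Yu, J. (2025). Fully packed and ready to go: High-density, rearrangement-free, grid-based storage and retrieval. arXiv:2505.22497.

Kalinowski, T., Kapoor, R., and Savelsbergh, M. W. P. (2017). Scheduling reclaimers serving a stock pad at a coal terminal. *Journal of Scheduling* 20. doi:10.1007/s10951-016-0495-8.

Kellerer, H., Kotov, V., Rendl, F., and Woeginger, G. J. (1998). The stock size problem. *Operations Research* 46, S1–S12.

Wang, C., Lu, X., and Sitters, R. (2018). Scheduling reclaimer operations in the stockyard to minimize makespan. *Acta Mathematicae Applicatae Sinica* 34(3), 597–609.
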